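# Preconditioned Score-Based Langevin Dynamics Is Discretization-Invariant Exactly When the Prior Has a Density with Respect to the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based generative models are used as priors because they can represent laws that are far from Gaussian. In their function-space Langevin sampler, one trace-class operator $C$ is both the covariance of the training noise and the preconditioner. Existing guarantees for this sampler assume that the prior has a density with respect to a Gaussian measure. We show that this hypothesis is necessary. For an arbitrary prior, the sampler reaches every total variation accuracy from all warm starts, with a noise level and running time independent of the discretization, if and only if the prior is absolutely continuous with respect to $\mathcal N(0,C)$. The error is governed by the mass $s$ of the singular part of the posterior. If $s<1$, the sampler started from $\mathcal N(0,C)$ has limiting error exactly $s$. For every $s$, we give sharp bounds on the error from warm starts. We extend the warm-start bounds to learned scores, prove a sharp inequality between convergence rate and bias, and obtain a Feldman–Hájek dichotomy for log-concave priors.

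## 1 Introduction

Bayesian inverse problems for functions are solved on a grid, and a sampler is useful only if its accuracy and cost survive refinement of that grid [2]. This is well understood for priors that have a density with respect to a Gaussian measure [3, 4]. Score-based generative models (SGMs) promise more, since they learn the prior from data and appear to need no Gaussian reference.

Baldassari, Garnier, Sølna and de Hoop [1] studied Langevin sampling with an SGM prior on a Hilbert space. Their sampler uses the score at a small, fixed noise level $\tau$, and the covariance $C$ of the training noise also preconditions the dynamics. For Gaussian priors, and for product densities with respect to a Gaussian, they estimate the Kullback–Leibler (KL) error mode by mode. They also choose $C$ so that all modes converge at the same rate. The sampler itself, however, can be run with any prior. *For which priors is it both accurate and fast, uniformly in the resolution?*

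Two examples show what can go wrong. First, let the prior have independent Laplace coefficients, and let $C$ be its covariance. The modes relax at a common rate, but each carries the same small bias, and the stationary law is singular to the posterior for every $\tau>0$. Second, let the prior be $\mathcal N(0,aC)$ with a random, continuously distributed amplitude $a$. The bias now vanishes as $\tau\to0$, but the dynamics cannot change $a$ in the limit of fine grids.

In this work, we prove that only priors $\mu\ll\mathcal N(0,C)$ escape both failures, and we determine the error for the others (Section 3). No product structure, smoothness or moment bound is assumed. The main step is to construct, from any singular prior that noising does not immediately regularize, an observable that the training noise shifts by an unbounded amount and the sampler barely moves. We then quantify the conflict between speed and accuracy at a single noise level (Section 4) and specialize to log-concave priors (Section 5). Examples follow in Section 6.

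**Related Work.** The closest work is [1], together with its nonlinear counterpart [5]. Both use the infinite-dimensional score of [6] and give sufficient conditions. The later papers [7, 8] give sufficient spectral conditions for *annealed* Langevin dynamics on diagonal Gaussian mixtures, with separate operators for smoothing and preconditioning. Our lower bounds do not apply to that scheme. They show that the fixed-noise, one-operator scheme of [1] cannot be extended to such mixtures when two components are mutually singular. The failures of Langevin dynamics in [9] come from score error, whereas ours occur with the exact score.

The two examples above are classical in nature. The first follows from Kakutani's theorem [10], and the second is the reducibility familiar from Gibbs samplers for hierarchical models [11]. Those arguments use independence or an explicit hyperparameter. We know of no earlier necessity result for general priors, and of no earlier formula for the limiting error.

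Several tools are borrowed. Our upper bounds follow the idea of Kusuoka and Aida that uniform positivity of a kernel yields a weak Poincaré inequality [12]. Our observable starts from a Gaussian case of Hamilton's gradient estimate [13]. Theorem 4.2 uses an inequality of Nishiyama [14], and is in the spirit of the stability estimates under a spectral gap in [15]. Section 5 alone uses the recent resolution of the Kannan–Lovász–Simonovits (KLS) conjecture [16, 17].

## 2 Langevin Posterior Sampling under Refinement

Let $H$ be an infinite-dimensional separable Hilbert space, and let the prior $\mu$ be any Borel probability measure on $H$. Let $C$ be an injective trace-class covariance operator, and set $\gamma=\mathcal N(0,C)$. Given a bounded linear map $A:H\to\mathbb R^N$, data $y\in\mathbb R^N$ and $\sigma>0$, the likelihood is
$$\ell(X)=\exp\big(-|AX-y|^2/2\sigma^2\big).$$
The SGM is trained on the diffusion $dX_\tau=-\frac12X_\tau\,d\tau+\sqrt C\,dW_\tau$ with $X_0\sim\mu$. Writing $S$ for its score in the sense of [6], the sampler of [1] is
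$$dX_t=S(X_t,\tau)\,dt+C\nabla\log\ell(X_t)\,dt+\sqrt{2C}\,dW_t.\tag{1}$$

By Gram–Schmidt, choose $w_1,w_2,\ldots\in H$ with dense span such that $\langle Cw_i,w_j\rangle=\delta_{ij}$ and the range of $A^*$ lies in the span of $w_1,\dots,w_N$. In the setting of [1], these are the rescaled eigenvectors of $C$. The coordinates $x_j=\langle X,w_j\rangle$ identify $H$ with a Borel subset of $\mathbb R^{\mathbb N}$. In these coordinates $\gamma$ is the standard product Gaussian, and $\ell$ depends only on $x_1,\dots,x_N$. Gradients, distances and Lipschitz constants refer to the Euclidean norm in these coordinates, which is the Cameron–Martin norm of $C$.

The noising semigroup is
$$P_r\phi(x)=\int\phi\big(e^{-r/2}x+\sqrt{1-e^{-r}}\,z\big)\,\gamma(dz).$$
We set
$$\mu_r=\mu P_r,\qquad Z_r=\int\ell\,d\mu_r,\qquad \pi_r=\ell\mu_r/Z_r.$$
The true posterior is $\pi=\pi_0$. A superscript $n$ denotes the marginal on the first $n$ coordinates. At resolution $n\ge N$, with the score trained on these coordinates, (1) becomes
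$$dx_t=\nabla\log\pi_\tau^n(x_t)\,dt+\sqrt2\,dW_t,\qquad x_t\in\mathbb R^n.\tag{2}$$
The probability density $\pi_\tau^n$ is smooth and positive. Hence (2) does not explode, and its semigroup $Q_T^n$ is symmetric in $L^2(\pi_\tau^n)$, with Dirichlet form $\int|\nabla\phi|^2d\pi_\tau^n$ [18, Chapter 3].

Let $\|\cdot\|$ be the total variation distance, with values in $[0,1]$. Define
$$e_n(\tau,T;\nu)=\|\nu Q_T^n-\pi^n\|,\qquad e_n^M(\tau,T)=\sup_{\nu\le M\pi_\tau^n}e_n(\tau,T;\nu).$$
The second quantity is the worst error over *$M$-warm* initial laws. Finally, let
$$s=\text{the mass of the part of }\pi\text{ that is singular to }\gamma,\qquad \eta(\tau)=\|\pi P_\tau-\pi_\tau\|.$$
Since $\ell>0$, we have $s=0$ exactly when $\mu\ll\gamma$, and $s=1$ exactly when $\mu\perp\gamma$. We always have $\eta(\tau)\to0$ as $\tau\to0$ (Appendix A.1).

## 3 Error Analysis for Arbitrary Priors

We begin with the observable behind the lower bounds. The construction is in Appendix A.2.

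**Proposition 3.1.** *Fix $\tau>0$ and let $L=(1-e^{-\tau/2})^{-1}$. There are a $\gamma$-null Borel set $E$ and $L$-Lipschitz functions $V_n:\mathbb R^n\to[0,\infty)$ such that:*

*(a) $(\mu|_{E^c})P_r\ll\gamma$ and $(\mu_\tau|_{E^c})P_r\ll\gamma$ for every $r>0$;*

*(b) $\int V_n\,d\gamma\le L$;*

*(c) $V_n\to\infty$ on $E$, in measure for both $\mu$ and $\mu_\tau$;*

*(d) if $\xi_0\sim\mu$ and $\xi_\tau$ is its noised version, then $V_n(\xi_0)-V_n(\xi_\tau)\to+\infty$ in probability on $\{\xi_0\in E\}$.*

The proposition divides the singular part of the prior in two:

- Off $E$, any amount of noise makes it absolutely continuous, so this part is missing from the stationary law.
- On $E$, noise lowers $V_n$ by a diverging amount. From a warm start, the sampler moves $V_n$ by only $O(L\sqrt T)$.

**Theorem 3.1.** *(i) If $s<1$, then for every initial law $\nu\ll\gamma$,*
$$\lim_{\tau\to0}\ \limsup_{T\to\infty}\ \limsup_{n\to\infty}\ \big|e_n(\tau,T;\nu^n)-s\big|=0.$$

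*(ii) For every prior and every $M>1$, there is a function $\delta(\tau)$, tending to $0$ as $\tau\to0$, such that*
$$\inf_{T\ge0}\ \liminf_{n\to\infty}e_n^M(\tau,T)\ \ge\ \min\{s,1-1/M\}-\delta(\tau),$$
$$\limsup_{T\to\infty}\ \sup_n e_n^M(\tau,T)\ \le\ Ms+\delta(\tau).$$

**Corollary 3.1.** *For every $M>1$,*
$$\inf_{\tau>0,\,T\ge0}\ \sup_n e_n^M(\tau,T)=0\quad\Longleftrightarrow\quad\mu\ll\mathcal N(0,C).$$

Both results are proved in Appendix A.3. They have the following consequences:

- A prior that is singular to every Gaussian measure cannot be rescued by any choice of $C$. By Pinsker's inequality, this also rules out discretization-invariant convergence in KL.
- Absolute continuity suffices by itself. The density may be discontinuous, vanish on large sets, and couple all the modes.
- Suppose, as in [1], that $\mu\ll\mathcal N(0,C_\mu)$, where $C$ and $C_\mu$ commute and have eigenvalues $\lambda_j$ and $\mu_j$. By the Feldman–Hájek theorem, our condition becomes $\sum_j(\lambda_j/\mu_j-1)^2<\infty$. The leading-order preconditioner of [1, Theorem 4.1] satisfies it.
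- Neither bound in (ii) can be improved (Section 6).

We now add a score error $\varepsilon_n(x_t)$ to the drift of (2), and mark the resulting process and errors with hats. The error need not be diagonal, linear or a gradient.

**Assumption 1.** The field $\varepsilon_n$ is Borel and locally bounded, and $\hat x$ does not explode. For each $T$, the energy $\int_0^T|\varepsilon_n(\hat x_t)|^2dt$ is bounded in probability, uniformly in $n$ and in the initial laws considered.

For example, this holds if $\sup_n\|\varepsilon_n\|_\infty<\infty$.

**Proposition 3.2.** *Let Assumption 1 hold, and let $\mathcal L_n=\int|\varepsilon_n|^2d\mu_\tau^n$ be the score-matching loss. Then*
$$\hat e_n^M(\tau,T)\le e_n^M(\tau,T)+\sqrt{MT\mathcal L_n/(8Z_\tau)}.$$
*For all $\tau$ outside a countable set that does not depend on the score error, and for all $T$,*
$$\liminf_n\hat e_n^M(\tau,T)\ge\min\{s,1-1/M\}-\eta(\tau).$$
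*For these $\tau$ we also have $\liminf_n\hat e_n(\tau,T;\nu^n)\ge s$ whenever $s<1$ and $\nu\ll\gamma$.*

Thus a small loss preserves the warm-start guarantee, while errors of finite energy do not remove the obstruction. The proof is in Appendix A.4.

## 4 The Price of a Uniform Convergence Rate

We now fix the noise level, so $C$ may be tuned to $\tau$, as it is in [1]. We say that the sampler *mixes uniformly* if
$$\omega(T):=\sup_n\ \sup_{\nu\le2\pi_\tau^n}\|\nu Q_T^n-\pi_\tau^n\|\longrightarrow0\qquad(T\to\infty).$$
A spectral gap $\kappa$ valid at all resolutions gives $\omega(T)\le e^{-\kappa T}$, but arbitrarily slow decay is allowed. The proofs for this section are in Appendix B.

**Theorem 4.1.** *Suppose that the sampler mixes uniformly at one noise level $\tau>0$. Then either $\pi_\tau\perp\pi$, or $\mu_r$ is equivalent to $\gamma$ for every $r>\tau$. In particular,*
$$D_{\rm KL}(\pi_\tau\,\|\,\pi)<\infty\ \Rightarrow\ \gamma\ll\mu,\qquad\quad D_{\rm KL}(\pi\,\|\,\pi_\tau)<\infty\ \Rightarrow\ \mu\ll\gamma.$$

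Theorem 3.1(i) excludes $s=1$. Under a one-sided Lipschitz condition on the score, Gaussian and deterministic starts fail in that case too.

**Proposition 4.1.** *Suppose that $s=1$ and that $\nabla^2\log\mu_\tau^n\preceq KI$, with $K$ independent of $n$. Let $\nu_n$ be $\gamma^n$ or any point mass. Then, for every $T$,*
$$\liminf_n e_n(\tau,T;\nu_n)+\|\pi_\tau-\pi\|\ \ge\ 1-\eta(\tau).$$

The second term is the error at stationarity. The sampler therefore cannot become accurate at a fixed time and remain so.

At finite resolution the conflict has a sharp form. Let $\theta(\rho,\rho')=\arccos\int\sqrt{d\rho\,d\rho'}$ be the Hellinger angle. It satisfies $\theta^2\le D_{\rm KL}$.

**Theorem 4.2.** *Let $n>N$, and suppose that (2) has spectral gap $\kappa>0$. Let $\mathcal W$ be the $W_1$ distance between the marginals of $\pi_\tau$ and $\gamma$ on the unobserved modes $N<j\le n$. Set $\kappa_\tau^{-1}=e^{-\tau}\kappa^{-1}+1-e^{-\tau}$. Then*
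$$\theta(\pi_\tau^n,\pi^n)\ \ge\ \arctan\left(\frac{(1-e^{-\tau/2})\,\mathcal W}{\kappa^{-1/2}+\kappa_\tau^{-1/2}}\right)-c\tau.$$
*The constant $c$ depends only on $ACA^*$, $\sigma$, $y$ and $Z_0$, and it vanishes if $A=0$.*

- Without data and to leading order, the bias is at least $\frac14\tau\sqrt\kappa\,\mathcal W$. For a given distance from the noise, faster mixing forces a larger bias.
- The constant is optimal. Take no data, $n=1$ and $\mu^1=\mathcal N(m,1)$ with $m>0$. Then $\kappa=1$, $\mathcal W=e^{-\tau/2}m$ and $\cos\theta=\exp(-(1-e^{-\tau/2})^2m^2/8)$. The ratio of the two sides tends to $1$ as $\tau\to0$.

## 5 Log-Concave Sampling

We call $\mu$ log-concave if all its finite-dimensional marginals are log-concave. For such priors, no intermediate behavior is possible.

**Theorem 5.1.** *Let $\mu$ be log-concave, with covariance $C_\mu$.*

*(i) Either $\mu\ll\gamma$ or $\mu\perp\gamma$.*

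*(ii) Suppose that $C_\mu\preceq cC$ for some $c$. Then the spectral gap of (2) is bounded below uniformly in $n$ and $\tau$. If $\mu\ll\gamma$, then $\|\pi_\tau-\pi\|\to0$ as $\tau\to0$. Otherwise, $\pi_\tau\perp\pi$ for every $\tau>0$.*

Part (i) is a Feldman–Hájek dichotomy in which only one of the two measures is Gaussian. Part (ii) covers the choice $C=C_\mu$ recommended in [1]. The proof is in Appendix C.

## 6 Illustrations

**Series priors.** Let $X=\sum_ja_j\beta_jv_j\in H$, where $(v_j)$ is an orthonormal basis, $a_j\ne0$, and the $\beta_j$ are i.i.d. and neither Gaussian nor constant. This includes uniform priors and non-Gaussian Besov priors. Then $s=1$ for every $C$, diagonal or not (Appendix D).

In the remaining examples $A=0$.

**Hierarchical priors.** Let $\mu=\int_0^\infty\mathcal N(0,aC)\,q(a)\,da$ for a probability density $q$. Noising replaces $a$ by $1+e^{-\tau}(a-1)$, so $\|\mu_\tau-\mu\|\to0$, although $s=1$. An $M$-warm law remains $M$-warm, and so stays within $1-1/M$ of $\mu_\tau^n$. The lower bound $1-1/M$ is therefore attained.

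**Mixtures.** Let $\mu=(1-s)\gamma+s\mathcal N(0,2C)$ with $Ms\le1$. Start with weight $Ms$ on the noised second component. By (3) below, the ratio $|x|^2/n$ stays near $1+e^{-\tau}$ on this component, so the upper bound $Ms$ is attained.

Now replace the second component by $\gamma$ conditioned on $x_1=0$. Then $d\mu_\tau/d\gamma$ is bounded above and below, so there is a uniform gap. The error tends to $\|\mu_\tau-\mu\|=s$, and the lower bound $s$ is attained.

**Ergodicity without uniformity.** Let the coordinates be independent, with
$$x_j\sim2^{-j}\int_0^{2^j}\mathcal N(e^{r/2},1)\,dr.$$
This defines a prior on $H$ if $C$ is diagonal with sufficiently fast decay. We have $s=1$, since $\liminf_n n^{-1}\sum_{j\le n}x_j\ge1$ almost surely. Noising translates $r$ by $-\tau$, so $\|\mu_\tau-\mu\|\le\sum_j2^{-j}\tau=\tau$.

Each fixed initial law $\nu\ll\mu_\tau$ converges to equilibrium uniformly in $n$. To see this, approximate its density by a function of finitely many coordinates and use the product structure. Thus uniformity over warm starts cannot be dropped from Corollary 3.1 or Theorem 4.1.

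## 7 Discussion and Future Work

The sampler of [1] is discretization-invariant exactly for the priors that have a density with respect to its training noise. Learning the score supplies an unknown density, but does not enlarge this class of measures.

Our results concern continuous time, total variation and KL. The law $\pi_\tau$ always converges weakly to $\pi$, so a singular prior may still give useful estimates of continuous observables.

We have not determined whether Theorem 3.1(i) extends to $s=1$. In that case our lower bounds use warm starts, uniform mixing or a one-sided Lipschitz score. It would also be interesting to find the corresponding characterization for the annealed, two-operator scheme of [7].

## A Proofs of Section 3

### A.1 Preliminaries

We write $\rho(\phi)=\int\phi\,d\rho$, and $C_P(\rho)$ for the best constant in $\operatorname{Var}_\rho\phi\le C_P(\rho)\,\rho(|\nabla\phi|^2)$. A Gaussian law with covariance at most $I$ has $C_P\le1$.

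Convergence in measure and boundedness in probability pass from a finite measure to any finite measure that is absolutely continuous with respect to it. We use this freely. In particular, Proposition 3.1 also holds with $\pi$ in place of $\mu$, and with $\pi P_\tau$ or $\pi_\tau$ in place of $\mu_\tau$.

**The noising semigroup.** The operator $P_r$ multiplies Lipschitz constants by at most $e^{-r/2}$. The semigroup is strongly continuous on $L^1(\gamma)$, and $(f\gamma)P_r=(P_rf)\gamma$.

Let $\xi_0\sim\mu$. The measures $\pi P_\tau$ and $\pi_\tau$ are the laws of $\xi_\tau$ after reweighting by $\ell(\xi_0)/Z_0$ and $\ell(\xi_\tau)/Z_\tau$, respectively. Dominated convergence gives $\eta(\tau)\to0$.

**Lipschitz observables move slowly.** For the stationary solution of (2) and any $L$-Lipschitz function $V$,
$$\mathbb P\big(|V(x_T)-V(x_0)|>R\big)\le2TL^2/R^2.\tag{3}$$
Indeed, for bounded $V$ the spectral theorem gives
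$$\mathbb E|V(x_T)-V(x_0)|^2=2\langle V,V-Q_T^nV\rangle\le2TL^2.$$
Truncation and Fatou's lemma remove the boundedness assumption. From an $M$-warm start, the bound (3) is multiplied by $M$.

**Reverse hypercontractivity [19].** If $\gamma(B),\gamma(B')\ge a$ and $r>0$, then
$$\int_{B'}P_r1_B\,d\gamma\ge a^{2/(1-e^{-r/2})}.\tag{4}$$
In particular, $P_rf>0$ almost everywhere for every nonzero $f\ge0$ in $L^1(\gamma)$.

**A gradient estimate.** If $B\subset\mathbb R^n$ and $\gamma^n(B)>0$, then
$$h_B=\big(-2(e^r-1)\log P_r1_B\big)^{1/2}\quad\text{is 1-Lipschitz.}\tag{5}$$
To see this, put $u=P_r1_B(x)$. Let $\bar z$ be the mean of a standard Gaussian $z$ conditioned on $e^{-r/2}x+\sqrt{1-e^{-r}}z\in B$. Then $\nabla\log u=\bar z/\sqrt{e^r-1}$. Jensen's inequality applied to $e^{\langle\bar z,z\rangle}$ gives $e^{|\bar z|^2}\le e^{|\bar z|^2/2}/u$. Hence $|\bar z|^2\le-2\log u$, which gives (5).

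### A.2 Proof of Proposition 3.1

Let $m=\mu+\mu_\tau$ and fix $r>0$. Choose a $\gamma$-null Borel set $B$ carrying the singular part of $mP_r$, and put $E_r=\{P_r1_B>0\}$. Invariance of $\gamma$ gives $\gamma(E_r)=0$. The measure $(m|_{E_r^c})P_r$ is dominated by $mP_r$ and does not charge $B$. It is therefore absolutely continuous with respect to $\gamma$.

Choose sets $B_n$, depending on the first $n$ coordinates, with $\gamma(B_n)>0$ and $(\gamma+mP_r)(B_n\triangle B)\to0$. Then $P_r1_{B_n}\to P_r1_B$ in $L^1(\gamma+m)$. It follows that $h_{B_n}\to\infty$ in $\gamma$-measure, and so $\gamma(h_{B_n})\to\infty$. On $E_r$, however, $h_{B_n}$ has a finite limit in $m$-measure. Thus
$$F_n^r=|h_{B_n}-\gamma(h_{B_n})|$$
tends to infinity in $m$-measure on $E_r$. It is 1-Lipschitz by (5), and $\gamma(F_n^r)\le1$ by the Gaussian Poincaré inequality.

Set $E=\bigcup_{k\ge1}E_{1/k}$. Property (a) follows by taking $1/k<r$ and using the semigroup property. The functions $F_n=\sum_{k=1}^n2^{-k}F_n^{1/k}$ are nonnegative and 1-Lipschitz. They satisfy $\gamma(F_n)\le1$ and tend to infinity in $m$-measure on $E$. Define
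$$V_n=\sum_{k\ge0}\big|P_{k\tau}F_n-\gamma(F_n)\big|.$$
The $k$th term has Lipschitz constant and $\gamma$-mean at most $e^{-k\tau/2}$. So the series converges everywhere, $V_n$ is $L$-Lipschitz, and (b) holds. Since $V_n\ge F_n-1$, (c) holds as well.

For Lipschitz $\phi$, the Gaussian Poincaré inequality gives $P_\tau|\phi|\le|P_\tau\phi|+\operatorname{Lip}(\phi)$. Applying this to each term shifts the series by one place:
$$P_\tau V_n\le V_n-|F_n-\gamma(F_n)|+L\le V_n-F_n+1+L.$$
Consequently,
$$V_n(\xi_0)-V_n(\xi_\tau)\ge F_n(\xi_0)-1-L-\big(V_n(\xi_\tau)-P_\tau V_n(\xi_0)\big).$$
The last bracket has second moment at most $L^2$. This proves (d). ∎

### A.3 Proofs of Theorem 3.1 and Corollary 3.1

Fix $\tau>0$, and let $\xi_0\sim\pi$. All $o(1)$ terms refer to $n\to\infty$.

**Step 1: level sets of $V_n$.** By (d), we can choose $R_n\to\infty$ so slowly that
$$\mathbb P\big(\xi_0\in E,\ V_n(\xi_0)-V_n(\xi_\tau)\le2R_n\big)\to0.$$
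By (a) and (b), we also have $\mathbb P(\xi_0\notin E,\ V_n(\xi_\tau)\ge R_n)\to0$. Since $V_n\ge0$, the first limit gives
$$\pi\big(E\cap\{V_n\le2R_n\}\big)\to0.\tag{6}$$
For $v\ge R_n$, the event $\{V_n(\xi_0)\le v+R_n,\ V_n(\xi_\tau)\ge v\}$ lies in the union of the two events above. Hence, uniformly in $v\ge R_n$,
$$\pi(V_n\le v+R_n)\le\pi P_\tau(V_n<v)+o(1).\tag{7}$$

**Step 2: singular mass outside $E$.** Let $b(r)$ be the singular mass of $\pi P_r$. It is nonincreasing, because noising preserves absolute continuity. The jumps $j(\tau)=b(\tau)-b(\tau+)$ are summable. They therefore vanish outside a countable set, and tend to zero as $\tau\downarrow0$.

Let $D\supset E$ be a $\gamma$-null set carrying the singular parts of $\mu$ and $\mu_\tau$, and put $\Delta=D\setminus E$. Then $\pi(D)=s$ and $\pi P_\tau(D)=b(\tau)$. By (a), $b(\tau+r)\le\pi P_\tau(E)$ for all $r>0$. Thus $\pi P_\tau(\Delta)\le j(\tau)$, and
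$$\pi_\tau(\Delta)\le j(\tau)+\eta(\tau),\qquad\quad\pi_\tau(\Delta)=0\ \text{ if }j(\tau)=0.\tag{8}$$
The second statement holds because $\pi_\tau$ and $\pi P_\tau$ are equivalent.

Choose sets $\Delta_n$, depending on the first $n$ coordinates, with $(\pi+\pi_\tau)(\Delta_n\triangle\Delta)\to0$. Define
$$G_n(v)=\{V_n\le v+R_n\}\setminus\Delta_n.$$
By (6),
$$\pi(G_n(R_n))\le\pi(D^c)+o(1)=1-s+o(1).\tag{9}$$

**Step 3: the lower bound in (ii).** Choose $q_n$ with $\pi_\tau(V_n<q_n)\le1/M\le\pi_\tau(V_n\le q_n)$, and put $v_n=\max\{q_n,R_n\}$. The initial law $\pi_\tau^n(\,\cdot\mid V_n\le v_n)$ is $M$-warm, and so is its law at time $T$. By (3),
$$\mathbb P\big(x_T\notin G_n(v_n)\big)\le2MTL^2/R_n^2+M\pi_\tau(\Delta_n)=M\pi_\tau(\Delta)+o(1).\tag{10}$$
Use (9) when $v_n=R_n$, and (7) when $v_n=q_n$. In both cases,
$$\pi(G_n(v_n))\le\max\{1-s,\ 1/M+\eta(\tau)\}+o(1).\tag{11}$$
Therefore
$$\liminf_ne_n^M(\tau,T)\ge\min\{s,1-1/M\}-\eta(\tau)-M\pi_\tau(\Delta).$$
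Together with (8), this proves the lower bound. The upper bound is trivial when $s=1$, so assume from now on that $s<1$.

**Step 4: mixing on the absolutely continuous part.** Let $f\gamma\ne0$ be the absolutely continuous part of $\mu$. Define $p>0$ and a probability measure $\alpha$ by
$$p\alpha=Z_\tau^{-1}\ell\,(P_\tau f)\,\gamma\le\pi_\tau,$$
and set
$$\zeta(\tau)=\big\|Z_\tau^{-1}\ell P_\tau f-Z_0^{-1}\ell f\big\|_{L^1(\gamma)}.$$
Then $\zeta(\tau)\to0$ and $|p-(1-s)|\le\zeta(\tau)$. We claim that, for every probability measure $\nu\ll\gamma$,
$$\omega_\nu(T):=\sup_n\ \sup_{0\le\psi\le1}\int\big|Q_T^n\psi-\alpha(Q_T^n\psi)\big|\,d\nu\longrightarrow0\qquad(T\to\infty).\tag{12}$$

Take any sequence $\phi_k=Q_{T_k}^{n_k}\psi_k$ with $T_k\to\infty$ and $0\le\psi_k\le1$. The spectral theorem gives $\pi_\tau(|\nabla\phi_k|^2)\le1/T_k$.

Let $\Gamma$ be the joint law of a sample $x\sim\gamma$ and its noised version $x'$. The measure $\Lambda=Z_\tau^{-1}f(x)\ell(x')\Gamma$ has second marginal $p\alpha$. Under $\Lambda$, given $x$, the first $n_k$ coordinates of $x'$ are Gaussian with covariance at most $I$. Let $u_k(x)$ be the conditional mean of $\phi_k(x')$. The Gaussian Poincaré inequality gives
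$$\int|\phi_k(x')-u_k(x)|^2\,d\Lambda\le1/T_k.$$
Thus $\phi_k(x')-u_k(x)\to0$ in $\Gamma$-measure on $\{f(x)>0\}$.

Let $c_k$ be a median of $u_k$ under $\gamma(\,\cdot\mid f>0)$. For each $\epsilon>0$,
$$\Gamma\big(\{f>0,\ u_k\le c_k\}\times\{\phi_k>c_k+\epsilon\}\big)\to0.$$
The first factor has $\gamma$-measure at least $\gamma(f>0)/2$. So (4) forces $\gamma(\phi_k>c_k+\epsilon)\to0$. The lower tail is handled in the same way. Hence $\phi_k-c_k\to0$ in $\gamma$-measure, and by boundedness in $L^1(\nu+\alpha)$. This proves (12).

**Step 5: the upper bound in (ii).** Start from $u\pi_\tau^n$ with $u\le M$, and let $c=\alpha(Q_T^nu)$. The law at time $T$ is $(Q_T^nu)\pi_\tau^n$. It gives a Borel set $B\subset\mathbb R^n$ mass at least $pc\,\alpha(B)-pM\omega_\alpha(T)$, whereas $\pi(B)\le p\alpha(B)+\zeta+s$. Therefore
$$e_n(\tau,T;u\pi_\tau^n)\le s+\zeta+p(1-c)_++pM\omega_\alpha(T).\tag{13}$$
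Since $1=\pi_\tau(Q_T^nu)\le pc+M(1-p)$, we have
$$p(1-c)_+\le(M-1)(1-p)\le(M-1)(s+\zeta).$$
Thus $e_n^M\le M(s+\zeta+\omega_\alpha(T))$, as required.

**Step 6: part (i).** For the initial law $\alpha^n$ we have $u\le1/p$ and
$$c=\langle Q_T^nu,u\rangle=\|Q_{T/2}^nu\|_{L^2(\pi_\tau^n)}^2\ge1.$$
So (13) gives $e_n(\tau,T;\alpha^n)\le s+\zeta+\omega_\alpha(T)$.

Now let $\nu\ll\gamma$. By (4), $\gamma\ll\alpha\ll\pi_\tau$, so the densities $d\nu^n/d\pi_\tau^n$ are uniformly integrable. Path events of vanishing stationary probability therefore have vanishing probability from $\nu^n$. By (b), $\nu(V_n>R_n)\to0$. Combining this with (3), we get
$$\mathbb P\big(x_T\notin G_n(R_n)\big)\le\mathbb P(x_T\in\Delta_n)+o(1).\tag{14}$$
For $\nu=\alpha$, the right side is at most $\pi_\tau(\Delta)/p+o(1)$. With (9), this gives
$$\liminf_ne_n(\tau,T;\alpha^n)\ge s-\pi_\tau(\Delta)/p.$$
For general $\nu$, (12) gives $\|\nu^nQ_T^n-\alpha^nQ_T^n\|\le\omega_\nu(T)$. Let $n\to\infty$, then $T\to\infty$, then $\tau\to0$, and use (8). This proves (i). ∎

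**Proof of Corollary 3.1.** Sufficiency is the upper bound in (ii) with $s=0$. Conversely, suppose that $\sup_ne_n^M(\tau_k,T_k)\to0$. Pass to a subsequence with $\tau_k\to\tau_*\in[0,\infty]$.

If $\tau_*=0$, the lower bound gives $s=0$. Otherwise, the stationary start shows that $\pi_{\tau_k}^n\to\pi^n$ for each $n$. We also have $\pi_{\tau_k}^n\to\pi_{\tau_*}^n$ weakly, where $\mu_\infty=\gamma$. Hence $\mu_{\tau_*}=\mu$. Iterating this identity gives $\mu=\gamma$. ∎

### A.4 Proof of Proposition 3.2

Let $\mathbb P$ and $\hat{\mathbb P}$ be the exact and learned path laws on $[0,T]$, with the same initial law. Put $I=\int_0^T|\varepsilon_n(x_t)|^2dt$. Both drifts are locally bounded and neither process explodes, so Girsanov's theorem gives
$$\frac{d\hat{\mathbb P}}{d\mathbb P}=\exp\Big(\frac1{\sqrt2}\int_0^T\varepsilon_n\cdot dW-\frac I4\Big).$$
From an $M$-warm start, every exact time marginal is at most $M\mu_\tau^n/Z_\tau$. Thus $D_{\rm KL}(\mathbb P\|\hat{\mathbb P})=\mathbb EI/4\le MT\mathcal L_n/(4Z_\tau)$. Pinsker's inequality gives the upper bound.

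The squared density is $e^{I/2}$ times an exponential supermartingale. By Cauchy–Schwarz, for every path event $B$ and every $K>0$,
$$\hat{\mathbb P}(B)\le\hat{\mathbb P}(I>K)+e^{K/4}\,\mathbb P(B)^{1/2}.$$
If $j(\tau)=0$, then $\pi_\tau(\Delta)=0$, and the probabilities in (10) and (14) tend to zero. By Assumption 1, the same holds for the learned process. The lower bounds now follow from (11) and (9). ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

Let $m_n$ be a median of $V_n$ under $\pi_\tau$. Start from $\pi_\tau^n(\,\cdot\mid V_n\le m_n)$, which is 2-warm. By (3),
$$\pi_\tau(V_n>m_n+R)\le\omega(T)+4TL^2/R^2.$$
The lower tail obeys the same bound. Hence $V_n-m_n$ is bounded in probability under $\pi_\tau$, and so under $\mu_\tau$.

If $(m_n)$ has a bounded subsequence, then (c) forces $\mu_\tau(E)=0$. By (a), $\mu_r\ll\gamma$ for all $r>\tau$. Equivalence follows from (4) and the semigroup property.

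If $m_n\to\infty$, then $V_n(\xi_\tau)\to\infty$ in probability. By (a) and (b), this forces $\mu(E^c)=0$. Now (d) shows that $V_n-m_n\to+\infty$ in $\mu$-probability. The same variables are bounded in $\mu_\tau$-probability. So $\mu\perp\mu_\tau$, that is, $\pi\perp\pi_\tau$.

Finiteness of either divergence excludes singularity. The first gives $\mu_\tau\ll\mu$, and hence $\gamma\ll\mu_{2\tau}\ll\mu_\tau\ll\mu$. The second gives $\mu\ll\mu_\tau\ll\mu_{2\tau}\ll\gamma$. ∎

### B.2 Proof of Proposition 4.1

We first show that if $s=1$, and $\rho_n$ are laws on $\mathbb R^n$ with $\sup_nC_P(\rho_n)<\infty$, then
$$\liminf_n\|\rho_n-\pi^n\|+\|\pi P_\tau-\pi\|\ge1.\tag{15}$$
Let $v_n=\rho_n(V_n)-R_n/2$ and $J_n=\{v_n\le V_n\le v_n+R_n\}$. Chebyshev's inequality gives $\rho_n(J_n)\to1$. It therefore suffices to prove that $\pi(J_n)\le\|\pi P_\tau-\pi\|+o(1)$.

When $v_n\ge R_n$, subtract $\pi(V_n<v_n)$ from both sides of (7). When $v_n<R_n$, (6) gives $\pi(J_n)\le\pi(E^c)+o(1)$. By (a), $\pi P_\tau$ has absolutely continuous mass at least $\pi(E^c)$, whereas $\pi$ has none. So $\pi(E^c)\le\|\pi P_\tau-\pi\|$, which proves (15).

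We may take $K>0$. Since $\log\ell$ is concave, $\nabla^2\log\pi_\tau^n\preceq KI$. The gradient bound and local Poincaré inequality under this curvature condition [18, Theorem 4.7.2] give
$$C_P(\nu_nQ_T^n)\le e^{2KT}C_P(\nu_n)+(e^{2KT}-1)/K.$$
Here $C_P(\nu_n)\le1$. Apply (15) with $\rho_n=\nu_nQ_T^n$, and use the definition of $\eta$. ∎

### B.3 Proof of Theorem 4.2

Let a function $\phi$ have means $a,a'$ and standard deviations $d,d'$ under densities $q,q'$ at Hellinger angle $\theta$. Then
$$(a-a')\cos\theta=\int(\phi-a')\sqrt{q'}\sqrt q-\int(\phi-a)\sqrt q\sqrt{q'}.$$
The function $(\phi-a)\sqrt q$ is orthogonal to $\sqrt q$. So the second integral is at most $d\sin\theta$ in absolute value, and likewise the first is at most $d'\sin\theta$. This gives the inequality of [14]:
$$|a-a'|\le(d+d')\tan\theta.$$

Let $\rho$ be the marginal of $\pi_\tau^n$ on the unobserved modes. Then $C_P(\rho)\le\kappa^{-1}$, so $\mathcal W<\infty$. Scaling and subadditivity under convolution give $C_P(\rho P_\tau)\le\kappa_\tau^{-1}$. Noising contracts $W_1$ by the factor $e^{-\tau/2}$ and fixes the Gaussian. By the triangle inequality and Kantorovich duality,
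$$(1-e^{-\tau/2})\mathcal W\le W_1(\rho,\rho P_\tau)\le(\kappa^{-1/2}+\kappa_\tau^{-1/2})\tan\theta(\rho,\rho P_\tau).$$

The noises in the observed and unobserved modes are independent. Hence $\rho=\tilde\rho P_\tau$, where $\tilde\rho$ is the corresponding marginal of $\tilde\pi=(P_\tau\ell)\mu/Z_\tau$. The angle $\theta$ is a metric and contracts under Markov kernels, so
$$\theta(\rho,\rho P_\tau)\le\theta(\tilde\rho,\rho)\le\theta(\tilde\pi,\pi)+\theta(\pi^n,\pi_\tau^n).$$

It remains to bound $\theta(\tilde\pi,\pi)$, which is the angle between $\sqrt{P_\tau\ell}$ and $\sqrt\ell$ in $L^2(\mu)$. Its sine is at most $Z_0^{-1/2}\|\sqrt{P_\tau\ell}-\sqrt\ell\|_\infty$. With $w=e^{-\tau/2}AX-y$ and $\Sigma_\tau=I+(1-e^{-\tau})\sigma^{-2}ACA^*$, we have
$$P_\tau\ell=(\det\Sigma_\tau)^{-1/2}\exp\big(-w^\top\Sigma_\tau^{-1}w/2\sigma^2\big).$$
Since $\partial_\tau w=-(w+y)/2$, the derivative $\partial_\tau\sqrt{P_\tau\ell}$ is a quadratic polynomial in $w$ times a Gaussian in $w$. It is bounded uniformly in $X$ and $\tau$. Thus $\theta(\tilde\pi,\pi)\le c\tau$. If $A=0$, then $\tilde\pi=\pi$. ∎

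## C Proof of Theorem 5.1

We use three facts about a log-concave law $\rho$ on $\mathbb R^n$:

- The KLS theorem [16, 17] gives $C_P(\rho)\le K_0\|\operatorname{Cov}\rho\|_{\rm op}$, with $K_0$ universal.
- The bound $W_2(\rho,\rho')\le2\|\rho'-\rho\|_{\dot H^{-1}(\rho)}$ of [20] gives $W_2^2(\rho,u\rho)\le4C_P(\rho)\operatorname{Var}_\rho u$ for every probability density $u$.
- $D_{\rm KL}(\cdot\,\|\,\rho)$ is convex along $W_2$ geodesics [21].

**Part (i).** Suppose that the singular mass $a$ of $\mu$ lies in $(0,1)$. There is an $R$ such that $\mu(|\langle h,x\rangle|\le R)\ge(1-a)/2$ for every finitely supported unit vector $h$, because all these functionals are standard Gaussian under $\gamma$. A log-concave density on $\mathbb R$ with variance $v$ is bounded by $v^{-1/2}$. The covariances of the $\mu^n$ are therefore uniformly bounded, and so $C_P(\mu^n)\le K$ for all $n$.

No $\mu^n$ is supported on a hyperplane. Hence $\mu^n=e^{g_n}\gamma^n$, with $g_n-|x|^2/2$ concave. By the martingale form of the Lebesgue decomposition, $g_n\to g\in(-\infty,\infty]$ $\mu$-almost surely, and $\mu(g=\infty)=a$. Choose $r_n\to\infty$ such that $\mu(g_n\ge r_n)\ge a/2$ for large $n$.

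Let $(Y_0,Y_1)$ be a $W_2$-optimal coupling of $\mu^n$ and $\mu^n(\,\cdot\mid g_n\ge r_n)$, and set $Y_t=(1-t)Y_0+tY_1$. The second and third facts give
$$\mathbb E|Y_1-Y_0|^2\le8K/a,\qquad D_{\rm KL}\big(\operatorname{Law}(Y_t)\,\|\,\mu^n\big)\le t\log(2/a).$$
For fixed $t\in(0,1)$, concavity gives
$$g_n(Y_t)\ge(1-t)g_n(Y_0)+tr_n-\tfrac12t(1-t)|Y_1-Y_0|^2.$$
The right side tends to infinity in probability. By Pinsker's inequality, for every $R$,
$$\mu(g\ge R)\ge\limsup_n\mu(g_n\ge R)\ge1-\sqrt{\tfrac t2\log(2/a)}.$$
Letting $t\to0$ and then $R\to\infty$ yields $a=1$, a contradiction.

**Part (ii).** The law $\pi_\tau^n$ is log-concave and is dominated by $\mu_\tau^n/Z_\tau$. Its covariance is therefore at most $\max\{c,1\}I/Z_\tau$. The function $\tau\mapsto Z_\tau$ is positive and continuous on $[0,\infty]$, so the KLS theorem gives a uniform gap.

If $\mu\ll\gamma$, then $\|\pi_\tau-\pi\|\le\zeta(\tau)\to0$. Otherwise $\mu\perp\gamma$ by (i). The KLS theorem bounds $C_P(\mu^n)$ uniformly, so (15) applies with $A=0$ and $\rho_n=\mu^n$. It gives $\|\mu_\tau-\mu\|=1$, and hence $\pi_\tau\perp\pi$. ∎

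## D Illustrations: Additional Details

We show that the series priors of Section 6 are singular to every $\gamma$. Under $\gamma$, the functionals $\beta_j=\langle X,v_j\rangle/a_j$ are centered and jointly Gaussian.

If their variances are unbounded, the Borel–Cantelli lemma gives a subsequence along which $|\beta_j|\to\infty$ $\gamma$-almost surely. This event is $\mu$-null.

Otherwise, choose a subsequence $\beta_{j_k}$ converging weakly in $L^2(\gamma)$ to some $\beta_\infty$. After thinning, the Gaussian variables $z_k=\beta_{j_k}-\beta_\infty$ satisfy $\operatorname{Var}z_k\to v$ and $|\operatorname{Cov}(z_k,z_l)|\le2^{-l}$ for $k<l$. A variance computation gives
$$\frac1K\sum_{k\le K}e^{it\beta_{j_k}}\longrightarrow e^{it\beta_\infty-vt^2/2}\quad\text{in }L^2(\gamma).$$
Under $\mu$, the same averages converge to the characteristic function of $\beta_1$. If $\mu$ and $\gamma$ were not singular, the two limits would agree at some point for all rational $t$. Then $\beta_1$ would be Gaussian or constant, contrary to the assumption. ∎
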